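# ORDER 1.839… WITHOUT LIPSCHITZ CONSTANTS: CONVERGENCE FOR MOST DATA UNDER A SHARP log log CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-point method of order 1.839… for systems $F(x)=y$ in $\mathbb R^d$, with coordinatewise divided differences. The usual Lipschitz constants are replaced by a possibly unbounded function $M$: on each set $\{M\le\lambda\}$, $F$ agrees with a map whose first and second derivatives are $\lambda$-Lipschitz. If $\log\log M$ is locally integrable, the method keeps its order with probability tending to one when a regular root and increasingly close starting points are chosen at random. No slower growth than $\log\log$ suffices, even for locally Lipschitz maps of the plane. If the third distributional derivatives of $F$ are measures, then at almost every regular root the starting points giving order 1.839… have density one. This fails in every Hölder class below three. We also prove a probabilistic Kantorovich theorem involving only the mean size of the second derivatives. The positive results hold for the Newton and secant methods too, with their own orders and one derivative less.

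**MSC 2020.** 65H10, 26B35, 46E35.

**Keywords.** Divided differences, R-order of convergence, Potra's method, Newton's method, majorizing sequence, Sobolev maps, Lusin approximation.

## 1. INTRODUCTION

Our subject is the iterative solution of

$$F(x)=y, \tag{1}$$

where $D\subseteq\mathbb R^d$ is open, $F:D\to\mathbb R^d$ is a Borel map, and $y$ is given. The three-point method

$$x_{n+1}=x_n-L_n^{-1}(F(x_n)-y),\qquad L_n=[x_n,x_{n-1}]+[x_{n-2},x_n]-[x_{n-2},x_{n-1}] \tag{2}$$

has R-order $1.839\ldots$ for smooth $F$. The scalar case goes back to Traub [14], and Potra [10] analysed it in Banach spaces. We treat alongside it the secant and Newton methods, given respectively by

$$L_n=[x_n,x_{n-1}],\qquad L_n=[x_n,x_n]. \tag{3}$$

We use the standard coordinatewise divided difference. For $x,v\in\mathbb R^d$ put $z_j=(v_1,\dots,v_j,x_{j+1},\dots,x_d)$, $0\le j\le d$. Column $j$ of $[x,v]$ is

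$$\frac{F(z_j)-F(z_{j-1})}{v_j-x_j}\quad\text{if }v_j\ne x_j, \tag{4}$$

and is column $j$ of $F'(z_j)$ otherwise. Here $F'$ is a given Borel matrix function. Our hypotheses will force it to be the approximate derivative of $F$ almost everywhere. A point $\xi$ is *regular* if $F'(\xi)$ is invertible.

Potra assumed Lipschitz conditions on the divided differences of orders one and two. Argyros [1] weakened them by using center-Lipschitz conditions as well. Related methods have been studied under general moduli [5] and under semismoothness [11], [12]. All these hypotheses constrain $F$ at every point near the root or the starting point.

Here we show that no such uniform control is needed if a small set of data may be discarded, and we find the exact integrability that replaces it. In finite dimension, and for the differences (4), we obtain the following.

- Convergence holds for most right-hand sides when the second derivatives are small *in the mean* (Theorems 2 and 3).
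- The order $1.839\ldots$ persists near most regular roots when the local Lipschitz bound has an integrable iterated logarithm. This covers all maps in $W^{3,1}_{\rm loc}$ (Theorem 4).
- Neither the iterated logarithm nor the third derivative can be weakened (Theorems 5 and 6).

Sobolev maps agree with smooth maps outside small sets [2], [3], [8]. This alone is not enough, because a deterministic iteration might steer into the exceptional set. The main step is to prove that it rarely does. We discard bad roots one iteration at a time, and show that on what remains each iterate is a small Lipschitz perturbation of the root.

The use of Lusin-type bounds along trajectories is borrowed from the work of Crippa and De Lellis [4] on differential equations. There, non-concentration of the trajectories is a hypothesis or follows from a divergence bound. Successive exclusion of parameters is an idea from dynamics [6]. We know of no earlier convergence theorem for (2) or (3) under integrability assumptions of this kind.

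## 2. SEMILOCAL ANALYSIS

We use the maximum norm $|\cdot|$ and the induced matrix norm $\|\cdot\|$. Cubes are closed and parallel to the axes, and $tQ$ is the cube concentric with $Q$ and $t$ times as large. In this section and the next, $C$ denotes constants depending only on $d$.

Set $(k,\tau)=(3,\,1.839\ldots)$ for method (2), where $\tau^3=\tau^2+\tau+1$. Set $(k,\tau)=(2,\frac{1+\sqrt5}2)$ for the secant method and $(k,\tau)=(2,2)$ for Newton's method. All three start from a triple $(x_0,x_{-1},x_{-2})$, and unused entries are ignored.

The *nodes of step $n$* are the points $z_j$ occurring in $L_n$. There are at most $3(d+1)$ of them, and $x_n$ is one. The iteration *converges with full order* to $\xi$ if all nodes lie in $D$, all $L_n$ are invertible, and

$$|x_n-\xi|\le\exp(-\gamma\tau^n)\quad\text{for some }\gamma>0\text{ and all large }n.$$

For $G:\mathbb R^d\to\mathbb R^d$ define

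$$|G|_2=\sum_j\operatorname{Lip}(\partial_jG),\qquad |G|_3=|G|_2+\sum_{i,j}\operatorname{Lip}(\partial_i\partial_jG).$$

**Definition.** Let $k\in\{2,3\}$ and $U\subseteq D$. A Borel function $M:U\to[0,\infty]$ is a *$k$-majorant* of $F$ on $U$ if for every $\lambda>0$ there is $G\in C^{k-1}(\mathbb R^d,\mathbb R^d)$ with

$$|G|_k\le\lambda,\qquad G=F\ \text{ and }\ G'=F'\quad\text{on }\{M\le\lambda\}. \tag{5}$$

A 3-majorant is also a 2-majorant. Constant majorants correspond to the classical hypotheses.

Write $[x,v]_G$ for the divided difference of such a $G$. It satisfies $[x,v]_G(v-x)=G(v)-G(x)$. Its column $j$ is an average of $\partial_jG(Px+(I-P)v)$ over diagonal matrices $P$ with entries in $[0,1]$, and these matrices do not depend on $x,v$. Hence

$$\|[x,v]_G-[x',v']_G\|\le|G|_2\max\{|x-x'|,|v-v'|\}, \tag{6}$$

and, when $k=3$,

$$\|[x,v]_G-[x,v']_G-[x',v]_G+[x',v']_G\|\le|G|_3\,|x-x'|\,|v-v'|. \tag{7}$$

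Define the parameters

$$c=\tfrac1{240},\qquad\kappa=\tfrac54,\qquad\varepsilon_n=\exp(1-\kappa^n),\qquad\lambda_n=c\exp(\kappa^{n-1}/2),$$

and the function $\ell(t)=\log\log(16+t)\ge1$. Since $\kappa^{n+1}-\kappa^n\le\kappa^{n-1}/2$, we have

$$\lambda_n\varepsilon_{n-1}\le3c\,\varepsilon_{n+1}/\varepsilon_n\le3c. \tag{8}$$

The first result says that $\{\varepsilon_n\}$ majorizes the errors for most data.

**THEOREM 1.** *Let $Q$ be a cube of side $r$ with $3Q\subseteq D$. Let $A$ be an invertible matrix and $M$ a 2-majorant of $A^{-1}F$ on $3Q$. Put*

$$K=\{x\in Q:\|A^{-1}F'(x)-I\|\le c\},\qquad\Lambda=r^{-d}\int_{3Q\cap\{rM>c\}}\ell(rM)\,dx. \tag{9}$$

*For $\omega=(\xi,x_0,x_{-1},x_{-2})\in Q^4$, apply one of the three methods with $y=F(\xi)$. There is a Borel set $\Omega\subseteq K\times Q^3$ with the following properties.*

(a) $\operatorname{meas}\big((K\times Q^3)\setminus\Omega\big)\le C\Lambda r^{4d}$.

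(b) *For $\omega\in\Omega$ we have $rM(\xi)\le c$, the iteration is well defined and stays in $3Q$, and*

$$|x_n-\xi|\le r\varepsilon_n,\qquad n\ge0. \tag{10}$$

(c) *If $F$ has a $k$-majorant $N$ on $3Q$ with $\ell(N)$ integrable, then the iteration converges with full order for almost every $\omega\in\Omega$.*

*Proof.* The methods commute with translations and dilations of $x$ and with left multiplication of $F$ by an invertible matrix. We may therefore assume $r=1$ and $A=I$. Write $e_n=x_n-\xi$.

*Step 1: exclusion.* Let $\Omega_0$ consist of those $\omega$ with $\xi\in K$ and $M(\xi)\le c$. Let $\Omega_{n+1}$ consist of those $\omega\in\Omega_n$ for which $M\le\lambda_n$ at every node of step $n$. We prove by induction that on $\Omega_n$ the iterates up to $x_n$ exist, and that

$$|e_m|\le\varepsilon_m\quad(-2\le m\le n),\qquad\operatorname{Lip}(e_m)\le\tfrac12\quad(1\le m\le n). \tag{11}$$

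Here Lipschitz constants refer to the variable $\omega\in\Omega_n$.

This is clear for $n=0$. Assume it for $n$. Then the nodes of step $n$ lie in $3Q$, so $\Omega_{n+1}$ is well defined. Moreover $x_m$ and $e_m$ are 2-Lipschitz for all $m\le n$.

Choose $G$ as in (5) with $\lambda=\lambda_n$. This one map serves for all $\omega\in\Omega_{n+1}$. It agrees with $F$ to first order at $\xi$ and at all nodes of step $n$. Thus $L_n$ may be computed from $G$, and $F(x_n)-y=[x_n,\xi]_Ge_n$.

Put $B_n=L_n-[x_n,\xi]_G$. By (6),

$$\|L_n-F'(\xi)\|\le3\lambda_n\varepsilon_{n-1},\qquad\|B_n\|\le3\lambda_n\varepsilon_{n-1}.$$

For method (2), this follows by estimating the difference of the last two terms of $L_n$ by $2\lambda_n\varepsilon_{n-1}$. By (8), $\|L_n-I\|\le10c$, so $\|L_n^{-1}\|\le2$. Consequently $x_{n+1}$ exists and

$$e_{n+1}=T_ne_n,\qquad T_n=L_n^{-1}B_n,\qquad\|T_n\|\le18c\,\varepsilon_{n+1}/\varepsilon_n. \tag{12}$$

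In particular $|e_{n+1}|\le\varepsilon_{n+1}$.

Again by (6), $\operatorname{Lip}(L_n)\le6\lambda_n$ and $\operatorname{Lip}(B_n)\le8\lambda_n$ on $\Omega_{n+1}$. Let a tilde denote values at a second point of $\Omega_{n+1}$. The identity

$$T_n-\tilde T_n=L_n^{-1}\big(B_n-\tilde B_n-(L_n-\tilde L_n)\tilde T_n\big)$$

gives $\operatorname{Lip}(T_n)\le28\lambda_n$. Therefore

$$\operatorname{Lip}(e_{n+1})\le2\cdot18c+28\lambda_n\varepsilon_n\le120c=\tfrac12 .$$

This proves (11), and (b) follows with $\Omega=\bigcap_n\Omega_n$.

*Step 2: the nodes do not concentrate.* Let $z(\omega)$ be one of the nodes of step $n$. We claim that for every Borel set $S\subseteq\mathbb R^d$,

$$\operatorname{meas}\{\omega\in\Omega_n:z(\omega)\in S\}\le2^d\operatorname{meas}S. \tag{13}$$

The $i$-th coordinate of $z$ is the $i$-th coordinate of $x_m$, for some $m=m(i)\le n$ independent of $\omega$. Let $\pi_i(\omega)$ be that same coordinate if $m\le0$, and let $\pi_i(\omega)=\xi_i$ if $m\ge1$. Then $\pi$ selects $d$ distinct coordinates of $\omega$, and $z-\pi$ is $\frac12$-Lipschitz on $\Omega_n$ by (11).

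Fix the other $3d$ coordinates. On the resulting slice of $\Omega_n$ we have $|z-\tilde z|\ge\frac12|\pi-\tilde\pi|$. So $z$ has a 2-Lipschitz inverse there. A map that is 2-Lipschitz in the maximum norm multiplies outer measure by at most $2^d$, as one sees by covering with cubes. Fubini's theorem gives (13).

It follows that

$$\operatorname{meas}(\Omega_n\setminus\Omega_{n+1})\le3(d+1)2^d\operatorname{meas}\{M>\lambda_n\}.$$

All $\lambda_n$ exceed $c$, and at most $C\ell(t)$ of them are smaller than a given $t>c$. Also $\operatorname{meas}((K\times Q^3)\setminus\Omega_0)\le\operatorname{meas}\{M>c\}\le\Lambda$. Summation proves (a).

*Step 3: the order.* Let $\theta=9/8$ and $\mu_n=\exp(\theta^n)$. Integrability of $\ell(N)$ gives $\sum_n\operatorname{meas}\{N>\mu_n\}<\infty$. By (13) and the Borel–Cantelli lemma, for almost every $\omega\in\Omega$ and all large $n$, the root $\xi$ and all nodes of step $n$ lie in $\{N\le\mu_n\}$.

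Fix such an $\omega$. At step $n$, now take $G$ from the definition of $N$ at level $\mu_n$. The identity $e_{n+1}=L_n^{-1}B_ne_n$ holds for this $G$ too. By (6), $\|B_n\|\le\mu_n|e_n|$ for Newton's method and $\|B_n\|\le\mu_n|e_{n-1}|$ for the secant method. For method (2),

$$\begin{aligned}B_n={}&\big([x_n,x_{n-1}]_G-[x_n,\xi]_G-[x_{n-2},x_{n-1}]_G+[x_{n-2},\xi]_G\big)\\&+\big([x_{n-2},x_n]_G-[x_{n-2},\xi]_G\big).\end{aligned}$$

So (6), (7) and $|e_{n-1}|\le1$ give

$$|e_{n+1}|\le2\mu_n|e_n|\big(2|e_n|+|e_{n-1}||e_{n-2}|\big). \tag{14}$$

Put $t_n=\gamma\tau^n+4\theta^n$. Since $\theta<\kappa$, (10) lets us choose a large $n_0$, and then $\gamma>0$, such that $|e_n|\le e^{-t_n}$ for $n=n_0-2,\,n_0-1,\,n_0$. Direct computation shows that $t_{n+1}+3\theta^n$ is at most

- $2t_n$ for Newton's method;
- $t_n+t_{n-1}$ for the secant method;
- $\min\{2t_n,\;t_n+t_{n-1}+t_{n-2}\}$ for method (2).

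As $6\mu_n\le\exp(3\theta^n)$, induction gives $|e_n|\le e^{-t_n}$ for all $n\ge n_0$. This proves (c). □

In the next theorem the existence of a solution is part of the conclusion.

**THEOREM 2.** *Let $Q,A,M,K,\Lambda$ be as in Theorem 1, and put*

$$h=\Lambda+r^{-d}\operatorname{meas}(Q\setminus K).$$

*Choose $x_0,x_{-1},x_{-2}$ uniformly in $\frac14Q$ and $\eta$ uniformly in $[-r/4,r/4]^d$, all independently. Set $y=F(x_0)+A\eta$.*

*With probability at least $1-Ch$, equation (1) has a solution $\xi\in Q$, and the iteration is well defined, stays in $3Q$ and satisfies (10). Under the hypothesis of Theorem 1(c), it converges with full order almost surely on this event.*

*Proof.* Again let $r=1$ and $A=I$. Put $E=\{x\in K:M(x)\le c\}$. Then $\mathbb P(x_0\notin E)\le4^dh$, so we may assume $E\neq\emptyset$. Take $G$ as in (5) with $\lambda=c$. It satisfies $\|G'-I\|\le2c$ on $Q$.

Let $x_0\in E\cap\frac14Q$. The map $x\mapsto x-G(x)+G(x_0)+\eta$ is a contraction of the cube $\{|x-x_0|\le\frac13\}\subseteq Q$ into itself. Its fixed point $\xi$ satisfies $G(\xi)=y$.

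For fixed $x_0$, the vector $\eta=G(\xi)-G(x_0)$ is a 2-Lipschitz function of $\xi$. Hence, on the event $x_0\in E$, the point $\omega=(\xi,x_0,x_{-1},x_{-2})$ has density at most $4^{4d}$. By Theorem 1(a), $\omega\in\Omega$ except with probability $Ch$. In that case $\xi\in E$, so $F(\xi)=G(\xi)=y$, and parts (b) and (c) of Theorem 1 apply. □

To apply this to Sobolev maps we recall how majorants are constructed. Let $w\in W^{k-1,1}(\mathbb R^d)$, and suppose its derivatives of order $k$ are finite measures. Let $H$ be the sum of the $L^1$ norms, or total variations, of its derivatives of orders $0,\dots,k$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of the measure $|D^kw|$.

For $x,x'$ outside a null set and $|\alpha|\le k-1$, the inequalities of [2] give

$$\Big|\partial^\alpha w(x')-\sum_{|\beta|\le k-1-|\alpha|}\partial^{\alpha+\beta}w(x)\frac{(x'-x)^\beta}{\beta!}\Big|\le C\big(\mathcal M(x)+\mathcal M(x')\big)|x-x'|^{k-|\alpha|}.$$

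They extend from Sobolev functions to the present case by mollification, which increases $\mathcal M$ by at most a constant factor.

Whitney's theorem [13, Ch. VI, Theorem 4] extends any bounded jet satisfying such inequalities with a uniform constant to a $C^{k-1,1}$ function on $\mathbb R^d$. The norm increases by a factor independent of the set. Thus $M=C(\sum_{j<k}|D^jw|+\mathcal M)$, set equal to $\infty$ on the null set, is a $k$-majorant of $w$. By the weak maximal inequality,

$$\operatorname{meas}\{M>t\}\le CH/t. \tag{15}$$

**THEOREM 3.** *Let $F\in W^{1,1}_{\rm loc}(D,\mathbb R^d)$, let $F'$ be its weak derivative, and suppose its second derivatives are locally finite measures. Let $Q$ be a cube of side $r$ with $5Q\subseteq D$. Suppose the mean $A$ of $F'$ over $5Q$ is invertible, and put*

$$h_1=r^{1-d}\,\big|D^2(A^{-1}F)\big|(5Q). \tag{16}$$

*For the random data of Theorem 2, with probability at least $1-Ch_1$, equation (1) has a solution $\xi\in Q$ and the iteration is well defined and satisfies (10).*

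*On this event the Newton and secant methods almost surely converge with full order. So does method (2) if the third derivatives of $F$ are locally finite measures.*

*Proof.* Let $r=1$ and $A=I$. Choose $b\in\mathbb R^d$ so that $u(x)=F(x)-x-b$ has mean zero on $5Q$. Poincaré's inequality bounds the $L^1(5Q)$ norms of $Du$ and $u$ by $Ch_1$. In particular $\operatorname{meas}(Q\setminus K)\le Ch_1$.

Multiply $u$ by a smooth cutoff equal to 1 near $3Q$ and supported in the interior of $5Q$, and apply (15) with $k=2$. Affine terms do not affect $|G|_k$. So $F$ has a 2-majorant on $3Q$ with $\operatorname{meas}\{M>t\}\le Ch_1/t$. Hence

$$\Lambda\le Ch_1\Big(\frac{\ell(c)}c+\int_c^\infty\frac{\ell'(t)}t\,dt\Big)\le Ch_1,$$

and $\ell(M)$ is integrable. If the third derivatives are measures, (15) with $k=3$ similarly gives a 3-majorant $N$ with $\ell(N)$ integrable. Now apply Theorem 2. □

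**REMARK 1.** The conditions of [1] and [10] are inequalities like (6) and (7), imposed on $F$ throughout $D$. Center-Lipschitz conditions reduce some of the constants, but each constant is still a supremum.

If $A^{-1}F'$ has Lipschitz constant $L$, then $h_1\le CLr$, which is Kantorovich's quantity [7] up to a constant. But $h_1$ measures only the mean of the second derivatives. It can be arbitrarily small while $L=\infty$. Third derivatives play no part in the condition for convergence and affect only the order. In exchange, we allow a set of exceptional data, and we make no claim of uniqueness.

## 3. LOCAL ANALYSIS

Fix one of the three methods. For $\xi\in D$, consider the starting triples with $|x_i-\xi|\le\rho$, $i=0,-1,-2$. Let $p(\xi,\rho)$ be the proportion of them for which the iteration with $y=F(\xi)$ **fails** to converge to $\xi$ with full order. The classical local theorems say that $p(\xi,\rho)=0$ for small $\rho$.

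**THEOREM 4.** *Suppose every point of $D$ has an open neighbourhood on which $F$ has a $k$-majorant $M$ with $\ell(M)$ integrable.*

(a) *For every Borel set $R$ of regular points with compact closure in $D$,*

$$\lim_{\rho\to0}\int_Rp(\xi,\rho)\,d\xi=0. \tag{17}$$

(b) *If the majorants can be chosen with $\ell(M)\log(16+M)$ integrable, then*

$$\lim_{\rho\to0}p(\xi,\rho)=0\quad\text{for almost every regular }\xi. \tag{18}$$

(c) *In particular, (17) and (18) hold if $F\in W^{k-1,1}_{\rm loc}$, $F'$ is its weak derivative, and its derivatives of order $k$ are locally finite measures.*

*Proof.* The statements are local. Let $M$ be given on an open set $U$, and let $U_0\subset U$ be compact. For $\lambda\ge1$ put

$$K_\lambda=\{\xi\in U_0:\ \xi\text{ is regular},\ M(\xi)\le\lambda,\ \|F'(\xi)^{-1}\|\le\lambda\}.$$

These sets exhaust the regular points of $U_0$ up to a null set. Since $0\le p\le1$, it suffices to work on one $K_\lambda$.

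Put $r=4\rho$, and consider the cubes $Q$ of side $r$ with centres in $\frac r2\mathbb Z^d$. Every cube $\{x:|x-\xi|\le\rho\}$ lies in one of them. Take $r$ so small that $\lambda^2r\le c$ and that $3Q\subseteq U$ whenever $Q$ meets $U_0$.

If $Q$ meets $K_\lambda$, choose $z\in Q\cap K_\lambda$ and put $A=F'(z)$. Then $\lambda M$ is a 2-majorant of $A^{-1}F$. By (5), $F'$ is $\lambda$-Lipschitz on $K_\lambda$, so the set $K$ of (9) contains $Q\cap K_\lambda$.

Apply Theorem 1 to each such $Q$, with $N=M$. The cubes $3Q$ have bounded overlap, and $\lambda r\le1$. Summing over $Q$ gives

$$\int_{K_\lambda}p(\xi,\rho)\,d\xi\le C\int_{U\cap\{4\lambda\rho M>c\}}\ell(M)\,dx. \tag{19}$$

Dominated convergence proves (a).

Next sum (19) over $\rho=2^{-m}$ for large $m$. A point $x$ occurs in $O(\log(16+M(x)))$ of the integrals on the right. Under the hypothesis of (b) we get $\sum_mp(\xi,2^{-m})<\infty$ for almost every $\xi\in K_\lambda$. For $2^{-m-1}<\rho\le2^{-m}$ we have $p(\xi,\rho)\le2^{3d}p(\xi,2^{-m})$, so (18) follows.

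Finally, after multiplication by a cutoff, (15) supplies local majorants for which every power of $\log(16+M)$ is integrable on bounded sets. This proves (c). □

**REMARK 2.** The local theorems of [1] and [10] produce a ball of convergence. Under the hypotheses of Theorem 4(c) there need not be one.

Let $d\ge3$. Choose disjoint closed Euclidean balls $B(q_j,\rho_j)$ with dense union and $\sum\rho_j^{d-2}<\infty$. Let $\chi$ be smooth, supported in the open unit ball, and equal to 1 near the origin. The map

$$F(x)=x-\sum_j(x-q_j)\,\chi\big((x-q_j)/\rho_j\big)$$

is Lipschitz and belongs to $W^{3,1}_{\rm loc}$. Outside the balls, $F'=I$ almost everywhere, so (18) holds there. Yet $F$ is constant near each $q_j$. Every neighbourhood of such a root therefore contains an open set of starting triples with $L_0=0$.

For $d\ge4$, a cut-off copy of $\|x\|_2^{-1/2}$ belongs to $W^{3,1}$. Add small positive multiples of a dense family of its translates to one component of the identity map. The result satisfies Theorem 4(c), has a set of regular points of positive measure, and is unbounded in every ball.

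## 4. SHARPNESS OF THE ASSUMPTIONS

We first show that the iterated logarithm is the exact threshold in Theorem 4(a).

**THEOREM 5.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with*

$$\liminf_{t\to\infty}\frac{\Phi(t)}{\log\log t}=0.$$

*On $D=(0,\infty)\times\mathbb R$ there is a locally Lipschitz map $F$, whose matrix $F'$ of partial derivatives exists everywhere, with the following properties.*

(a) *$F$ has a 3-majorant $M$, finite almost everywhere, with $\Phi(M)$ locally integrable.*

(b) *There is a set $E$ of regular points, of positive measure, such that for almost every $\xi\in E$ and almost every starting triple, method (2) with $y=F(\xi)$ meets a singular $L_n$ before reaching a solution. The same holds for Newton's method.*

*Proof.* *Construction.* Put $m_0=1$. Choose integers $m_1<m_2<\cdots$ successively, with $m_1$ large, and set

$$\delta_j=2j/m_j,\qquad\rho_j=\exp(-e^{5m_j}).$$

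We require

$$\delta_j\Phi(\rho_j^{-5})\le2^{-j},\qquad\delta_j\le\frac{2^{-j}}{100\,m_{j-1}},\qquad e^{-m_j}\le\rho_{j-1}\quad(j\ge2\text{ in the last}). \tag{20}$$

This is possible because $\log\log\rho_j^{-5}\le6m_j$ and $\liminf_{m\to\infty}\Phi(\exp e^{6m})/m=0$.

Mark each interval $[i\rho_j,(i+1)\rho_j]$, $i\in\mathbb Z$, with probability $\delta_j$, independently for all $i$ and $j$. Let $S_j$ be the closed $\rho_j$-neighbourhood of the marked intervals of generation $j$. A given point lies in $S_j$ with probability at most $4\delta_j$.

By mollification, choose smooth $\chi_j:\mathbb R\to[0,1]$, equal to 1 on these marked intervals and supported in $S_j$, with $\chi_j^{(i)}=O(\rho_j^{-i})$ for $i\le3$. Put

$$\eta_j=\chi_j\prod_{i<j}(1-\chi_i).$$

Then $\sum_j\eta_j\le1$, and $\eta_j^{(i)}=O(\rho_j^{-i})$ uniformly in $j$. Let $\psi$ be smooth and 1-periodic, with $\psi'=1$ on $[0,\frac12]$. Define

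$$F(u,v)=\Big(u^2,\ v-\sum_j\rho_j^2\,\psi(v/\rho_j^2)\,\eta_j(u)\Big). \tag{21}$$

The series of $u$-derivatives converges uniformly. The series of $v$-derivatives is bounded, and converges uniformly in $v$ for each $u$. So $F'$ exists everywhere and is locally bounded, and $F$ is locally Lipschitz.

Let $G_J$ be the map obtained by keeping the terms $j\le J$. Then $|G_0|_3=2$, and $|G_J|_3=O(\rho_J^{-4})$ is at most $\rho_J^{-5}$ for $J\ge1$. We have $F=G_J$ and $F'=G_J'$ wherever $u\notin\bigcup_{j>J}S_j$. Hence

$$M(u,v)=\sup\big(\{2\}\cup\{\rho_j^{-5}:u\in S_j\}\big)$$

is a 3-majorant. By (20), at each point $M$ is almost surely finite and $\mathbb E\,\Phi(M)\le\Phi(2)+4$. Thus (a) holds almost surely.

Let $E=\{(a,b)\in D:a\notin\bigcup_jS_j\}$. On $E$ we have $F(a,b)=(a^2,b)$ and $F'=\operatorname{diag}(2a,1)$. Since $4\sum\delta_j<1$, the set $E$ has positive measure with positive probability.

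*Breakdown.* Take $\xi=(a,b)\in E$ and write $x_n=(u_n,v_n)$. For both methods the first row of $L_n$ is $(2u_n,0)$. As long as the iteration is defined, therefore,

$$\frac{u_n-a}{u_n+a}=w^{2^n},\qquad w=\frac{u_0-a}{u_0+a}. \tag{22}$$

Call $u$ *clean* if it lies in no $S_j$. If $u_m,u_{m-1},u_{m-2}$ are clean, the second row of $L_m$ is $(0,1)$, and $v_{m+1}=b$. Suppose that for some $n$ and $j$,

$$u_{n-5},\dots,u_{n-1}\text{ are clean},\qquad\eta_j(u_n)=1,\qquad\psi'(b/\rho_j^2)=1. \tag{23}$$

If step $n$ is reached, then $v_{n-2}=v_{n-1}=v_n=b$. The second column of $L_n$ is consequently $\partial_vF(u_n,b)=0$, and $L_n$ is singular. It remains to show that (23) occurs.

For almost every $b$, the last condition in (23) holds for infinitely many $j$. Indeed, it holds on at least half of each period, the periods tend to zero, and the Lebesgue density theorem applies. Fix such a $b$, and fix $a,u_0>0$ with $u_0\ne a$. Define $u_n$ by (22). This sequence does not depend on the marks.

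For $n\ge1$ it decreases to $a$, with $u_n-u_{n+1}\ge a\,w^{2^n}$. Since $2^7<e^5$, for large $j$ the points

$$u_n,\qquad m_j<n\le7m_j, \tag{24}$$

are more than $10\rho_j$ apart. By (20) they also lie within $\rho_{j-1}$ of $a$.

Split these points into $m_j$ blocks of six consecutive terms. Call a block *good* if its first five points avoid $S_j$ and its last point lies in a marked interval of generation $j$. The blocks are good independently, each with probability at least $\delta_j(1-4\delta_j)^5\ge\delta_j/2$. We obtain three summable bounds:

- No block is good with probability at most $e^{-j}$.
- Some point of (24) lies in $\bigcup_{i>j}S_i$ with probability at most $24m_j\sum_{i>j}\delta_i\le2^{-j}$.
- We have $\operatorname{dist}(a,S_j)\le\rho_j$ with probability at most $6\delta_j$.

Almost surely, none of these events occurs for large $j$. If in addition $a$ is clean, then for large $j$ we have $\operatorname{dist}(a,S_i)>\rho_{j-1}$ for every $i<j$. The points (24) then avoid the earlier generations too. A good block, for a large $j$ with $\psi'(b/\rho_j^2)=1$, gives (23).

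By Fubini's theorem, almost every choice of marks has this property for almost every $(a,b,u_0)$ with $a$ clean. Choose one for which (a) also holds and $E$ has positive measure. Since $u_n\neq a$ for all $n$, no iterate is a solution. □

Thus, for nondecreasing $\Phi$, local integrability of $\Phi(M)$ guarantees (17) for method (2) in all dimensions **if and only if** $\liminf_{t\to\infty}\Phi(t)/\log\log t>0$.

Finally, the third derivative cannot be traded for a Hölder condition of lower order, even after null sets are discarded. The proof uses Gaussian conditioning, as in the average-case theory of zero finding [9], [15].

**THEOREM 6.** *Let $2<s<\sigma<3$, and let $\tau_\sigma<1.839\ldots$ be the positive root of $t^3=t^2+t+\sigma-2$. There is a nonconstant $f\in C^{2,s-2}(0,1)$ with the following property. For almost every regular $\xi$ and almost every starting triple, if method (2) with $y=f(\xi)$ converges to $\xi$, then*

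$$-\log|x_n-\xi|=O(\tau_\sigma^n).$$

*In particular, for almost every regular $\xi$ we have $p(\xi,\rho)=1$ for all $\rho$.*

*Proof.* With independent standard Gaussian coefficients, put

$$f(x)=X_0+\sum_{m\ge1}m^{-\sigma-1/2}(X_m\cos mx+Y_m\sin mx).$$

The increments of $f''$ have variance $O(|x-x'|^{2\sigma-4})$. By Kolmogorov's criterion, $f\in C^{2,s-2}$ almost surely. Its Cameron–Martin space $\mathcal H$ is the periodic Sobolev space of order $\sigma+\frac12$.

Fix $y$ and the starting triple. The point $x_{n+1}$ is determined by finitely many adaptively chosen values of $f$, and of $f'$ at repeated points. Given these observations, $f(x_{n+1})$ is Gaussian [15, Ch. 6]. Its conditional standard deviation $s_n$ satisfies

$$s_n\ge|g(x_{n+1})|/\|g\|_{\mathcal H} \tag{25}$$

for every nonzero $g\in\mathcal H$ on which all the observed functionals vanish.

In particular $s_n>0$ at a new point, so almost surely no iterate solves $f(x)=y$. Also $\mathbb P(|f(x_{n+1})-y|<s_n/n^2)\le n^{-2}$. Hence, almost surely,

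$$|f(x_{n+1})-y|\ge s_n/n^2\quad\text{for all large }n. \tag{26}$$

Suppose $x_n$ converges to a regular root $\xi$. Then $L_n\to f'(\xi)$, so the nonzero errors satisfy $e_{n+1}/e_n\to0$. For large $n$, no derivative has been used at $x_n$ or $x_{n-1}$, and

$$\delta:=\min_{i\le n-2}|x_{n+1}-x_i|\sim|e_{n-2}|.$$

Let $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$. In (25) take the periodic extension of

$$g(x)=(x-x_n)(x-x_{n-1})\,\varphi\big((x-x_{n+1})/\delta\big).$$

It vanishes at $x_n$ and $x_{n-1}$, and near all earlier points. Its Fourier coefficients are $O(\delta^3(1+\delta|m|)^{-5})$, so $\|g\|_{\mathcal H}=O(\delta^{2-\sigma})$. By (25) and (26), the numbers $a_n=-\log|e_n|$ satisfy

$$a_{n+1}\le a_n+a_{n-1}+(\sigma-2)a_{n-2}+2\log n+O(1).$$

Comparison with $K\tau_\sigma^n-n$, for a large constant $K$, gives $a_n=O(\tau_\sigma^n)$.

By Fubini's theorem, some nonconstant sample $f\in C^{2,s-2}$ has this property for almost every $y$ and starting triple. Near a regular point $f$ is a diffeomorphism. So the exceptional values of $y$ correspond to a null set of regular $\xi$. □
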